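# A Short Proof of a Corrected Mistake Bound for Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored AROMA (Crammer & Chechik, 2012) is an online algorithm that learns a weight matrix together with a Kronecker-factored covariance. Its main guarantee bounds the number of mistakes by the hinge loss of any competitor plus twice a second-order term. We show that this statement is false as printed, and give a short elementary proof of a corrected one. For $m\times n$ matrices the bound holds, for the same algorithm and with no added assumption, once the constant $2$ is replaced by $\sqrt{1+mn/(m+n)}$. This factor is optimal up to an absolute constant. We also recover the printed inequality in three cases: in low dimension, for competitors of small loss, and for a constant-step variant of the algorithm. The proofs are perceptron arguments and use no convex duality.

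## 1. Introduction

Second-order online algorithms adjust their learning rate to the data by keeping a covariance over the weights. Examples include the second-order perceptron (Cesa-Bianchi et al., 2005) and AROW (Crammer et al., 2009). When the weights form an $m\times n$ matrix, a full covariance has $m^2n^2$ entries. Crammer & Chechik (2012) therefore proposed f-AROMA, which keeps one covariance factor for the rows and one for the columns.

Their main result, Theorem 2 of that paper, is a mistake bound for f-AROMA. Its proof is a sketch. It starts from a matrix analogue, stated without derivation, of a bound of Orabona & Crammer (2010). The underlying theory of time-varying regularizers, developed further by Orabona et al. (2013), rests on Fenchel conjugates and the duality between strong convexity and smoothness. We know of no later proof or correction of the f-AROMA bound.

In this paper we analyze the algorithm directly. **We do not prove the printed statement in full generality, because it is false.** For $m=n=1000$, the dimensions of the original experiments, we give a sequence on which the algorithm makes 250 mistakes while the bound allows fewer than 238. We prove instead the same inequality with the right dependence on the dimension. The proof needs one scalar identity, the usual rank-one update formulas and the Cauchy–Schwarz inequality.

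The outline is that of Novikoff (1962): bound the norm of the summed updates, then pair that sum with the competitor. Mohri & Rostamizadeh (2013) present the non-separable form of this argument, and Cesa-Bianchi et al. (2005) the second-order form. What we add is a way to handle the unequal step sizes of f-AROMA, and an example showing that their cost cannot be avoided.

**Notation:** We write $\mathbf e_1$ for the first standard basis vector, $\mathbf 1$ for the all-ones vector and $\odot$ for the entrywise product. Throughout, $r>0$ is the parameter of the algorithm and
$$h=\frac{mn}{m+n},\qquad\text{so that}\qquad \frac1h=\frac1m+\frac1n .$$

## 2. Problem Setting

In round $i$ the learner sees a query $\mathbf q_i\in\mathbb R^m$ and must order two objects. Let $\mathbf p_i\in\mathbb R^n$ be the preferred object minus the other. The learner's margin is $s_i=\mathbf q_i^\top W_{i-1}\mathbf p_i$, and $\mathcal M=\{i: s_i\le0\}$ is the set of mistakes.

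Fig. 1 gives the version of f-AROMA for which Crammer & Chechik state their theorem. The updates (2) are their equations (13) and (14), inverted by the Sherman–Morrison formula. The update (3) is the rule displayed just before their theorem, written in terms of $\Theta_i=r\Lambda_i^{-1}W_i\Omega_i^{-1}$. Ties count as mistakes, as in their proof. (Their update condition is printed as a strict inequality, under which the algorithm would never leave $W_0=0$.)

---

**Algorithm 1: mistake-driven f-AROMA**

**Initialize** $W_0=\Theta_0=0\in\mathbb R^{m\times n}$, $\Lambda_0=I_m$, $\Omega_0=I_n$

**For** $i=1,\dots,N$

- If $s_i>0$, keep all matrices unchanged.
- Otherwise set $a_i=\mathbf q_i^\top\Lambda_{i-1}\mathbf q_i$, $\;b_i=\mathbf p_i^\top\Omega_{i-1}\mathbf p_i$, $\;x_i=a_ib_i/r$, and

$$\beta_i=\frac{1-s_i}{1+x_i},\tag{1}$$

$$\Omega_i^{-1}=\Omega_{i-1}^{-1}+\frac{a_i}{mr}\mathbf p_i\mathbf p_i^\top,\qquad \Lambda_i^{-1}=\Lambda_{i-1}^{-1}+\frac{b_i}{nr}\mathbf q_i\mathbf q_i^\top,\tag{2}$$

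$$\Theta_i=\Theta_{i-1}+\beta_i\mathbf q_i\mathbf p_i^\top,\qquad W_i=\frac1r\Lambda_i\Theta_i\Omega_i .\tag{3}$$

---

*Figure 1.* The algorithm under analysis.

For a competitor $V\in\mathbb R^{m\times n}$ let $v_i=\mathbf q_i^\top V\mathbf p_i$ and $\ell_i=\max\{0,1-v_i\}$. Define
$$L=\sum_{i\in\mathcal M}\ell_i,\qquad R=r\,\mathrm{Tr}\big(V\Omega_N^{-1}V^\top\Lambda_N^{-1}\big),$$
$$G=\min\big\{m\log\det\Omega_N^{-1},\;n\log\det\Lambda_N^{-1}\big\}.$$
The printed theorem asserts that, for every sequence and every $V$,
$$|\mathcal M|\le L+2\sqrt{RG}.\tag{4}$$

## 3. Adaptive Regularization of Vectors

It helps to recall why AROW admits a hinge-loss bound. Let $\mathbf z_i$ be an input multiplied by its label. Put $s_i=\mathbf z_i^\top\mathbf w_{i-1}$ and $x_i=\mathbf z_i^\top\Sigma_{i-1}\mathbf z_i/r$, and define $\beta_i$ by (1). The update of Crammer et al. (2009) is
$$\mathbf w_i=\mathbf w_{i-1}+\frac{\beta_i}{r}\Sigma_{i-1}\mathbf z_i,\qquad \Sigma_i^{-1}=\Sigma_{i-1}^{-1}+\frac1r\mathbf z_i\mathbf z_i^\top .$$
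Multiplying the two equations gives
$$r\Sigma_i^{-1}\mathbf w_i-r\Sigma_{i-1}^{-1}\mathbf w_{i-1}=(\beta_i+s_i+\beta_ix_i)\,\mathbf z_i=\mathbf z_i .$$
Every update thus enters $r\Sigma_N^{-1}\mathbf w_N$ with weight one. Pairing this vector with a competitor gives the plain sum of the competitor's margins, which is what the hinge loss controls.

In (3) the weights are $\beta_i$ rather than one, so the vector analysis does not carry over. The step that fails in the original sketch is its opening inequality, the asserted matrix analogue of the vector bound.

## 4. Mistake Bounds over Matrices

One can either set the weights to one or pay for their distance from one. We treat both options, starting from three facts that hold for any weights. Rounds without a mistake change nothing, so we delete them and assume $\mathcal M=\{1,\dots,N\}$.

First, let
$$F_i(X)=\frac1r\mathrm{Tr}\big(X^\top\Lambda_iX\Omega_i\big),\qquad \Phi_i=F_i(\Theta_i).$$
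By (2), the matrices $\Lambda_i$ and $\Omega_i$ are positive definite and non-increasing in the semidefinite order. A product of two positive semidefinite matrices has non-negative trace, so changing one factor at a time gives $F_i\le F_{i-1}$.

Second, Cauchy–Schwarz for the matrices $\Lambda_N^{-1/2}V\Omega_N^{-1/2}$ and $\Lambda_N^{1/2}\Theta_N\Omega_N^{1/2}$ gives
$$\sum_i\beta_iv_i=\mathrm{Tr}(V^\top\Theta_N)\le\sqrt{R\,\Phi_N}.\tag{5}$$

Third, the rank-one updates (2) multiply $\det\Omega^{-1}$ by $1+x_i/m$ and $\det\Lambda^{-1}$ by $1+x_i/n$. Let $d\in\{m,n\}$ attain the minimum in $G$. Since $\log(1+t)\ge t/(1+t)$,
$$G=\sum_i d\log\Big(1+\frac{x_i}{d}\Big)\ge\sum_i\frac{x_i}{1+x_i/d}\ge\sum_i\frac{x_i}{1+x_i}=:T .\tag{6}$$
This is the standard log-determinant estimate, which also underlies Lemma 3 of Crammer & Chechik (2012).

### 4.1. Constant Step

With unit weights the second-order perceptron argument applies directly. It gives (4) in every dimension, with $1$ in place of $2$.

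**Theorem 1** *If (1) is replaced by $\beta_i=1$, then $|\mathcal M|\le L+\sqrt{RG}$ for every sequence and every $V$.*

**Proof:** By (2), $\Lambda_i\mathbf q_i=\Lambda_{i-1}\mathbf q_i/(1+x_i/n)$ and $\Omega_i\mathbf p_i=\Omega_{i-1}\mathbf p_i/(1+x_i/m)$. Expanding the square and using $s_i\le0$,
$$\Phi_i=F_i(\Theta_{i-1})+\frac{2s_i+x_i}{(1+x_i/m)(1+x_i/n)}\le\Phi_{i-1}+\frac{x_i}{1+x_i/d}.$$
Hence $\Phi_N\le G$ by (6), and $N-L\le\sum_iv_i\le\sqrt{RG}$ by (5). ■

### 4.2. Adaptive Step

We return to the original step (1). The following corrected form of (4) is our main result.

**Theorem 2** *For all $m,n$ and $r>0$, every sequence and every $V$, Algorithm 1 satisfies*
$$|\mathcal M|\le L+\sqrt{1+h}\,\sqrt{RG}.$$

The theorem implies (4) whenever $h\le3$, for instance when $\min\{m,n\}\le3$ or $m,n\le6$. To see where $h$ comes from, note that an AROW update adds the competitor's full squared margin to the analogue of $R$. The updates (2) are damped by $m$ and $n$, and guarantee only a fraction $1/h$ of that gain.

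The next lemma makes this precise. A comparison of similar type, between a Kronecker preconditioner and a full one, appears in Lemma 8 of Gupta et al. (2018).

**Lemma 3** $\;\sum_iv_i^2\le hR$.

**Proof:** Let $R_i=r\,\mathrm{Tr}(V\Omega_i^{-1}V^\top\Lambda_i^{-1})$. Substitute (2) and drop the non-negative term containing both increments:
$$R_i-R_{i-1}\ge\frac{a_i}{m}(V\mathbf p_i)^\top\Lambda_{i-1}^{-1}(V\mathbf p_i)+\frac{b_i}{n}(V^\top\mathbf q_i)^\top\Omega_{i-1}^{-1}(V^\top\mathbf q_i)\ge\frac{v_i^2}{m}+\frac{v_i^2}{n}.$$
The last step is Cauchy–Schwarz in each term. Sum over $i$ and use $R_0\ge0$. ■

**Proof:** (of Theorem 2) We have $\Phi_i\le F_{i-1}(\Theta_i)=\Phi_{i-1}+2\beta_is_i+\beta_i^2x_i$. By (1), $s_i=1-\beta_i(1+x_i)$, and therefore
$$2\beta_is_i+\beta_i^2x_i+(1-\beta_i)^2=1-\beta_i^2(1+x_i)\le\frac{x_i}{1+x_i},$$
because $\beta_i\ge1/(1+x_i)$ on a mistake. Summing, we bound the potential and the distance of the weights from one together:
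$$\Phi_N+\sum_i(1-\beta_i)^2\le T.\tag{7}$$

Let $u_i=1-\ell_i=\min\{1,v_i\}$. Using $\beta_iu_i\le\beta_iv_i$ and (5), and then Cauchy–Schwarz and (7),
$$N-L=\sum_iu_i\le\sqrt{R}\sqrt{\Phi_N}+\sum_iu_i(1-\beta_i)\le\sqrt{R+\sum_iu_i^2}\;\sqrt T.\tag{8}$$
Finally, $\sum_iu_i^2\le\sum_iv_i^2\le hR$ by Lemma 3, and $T\le G$ by (6). ■

The last step of (8) amounts to appending one coordinate per example, a device familiar from Freund & Schapire (1999).

Inequality (8) also yields a bound with absolute constants, at the price of a squared-loss term. Such a term is natural here: with the covariance frozen, (1) is the step of PA-II, whose analysis uses the squared hinge loss (Crammer et al., 2006).

**Theorem 4** *In the setting of Theorem 2, let $L_2=\sum_{i\in\mathcal M}\ell_i^2$. Then*
$$|\mathcal M|\le L+\sqrt{(2R+L_2)\,G}.$$
*In particular, (4) holds in every dimension for each $V$ with $L_2\le2R$. This includes every $V$ of zero loss.*

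**Proof:** Let $A=N-L=\sum_iu_i$. We may assume $A>0$, so that $T>0$ by (8). Put $c=1-1/d$ and $t_i=x_i/(1+x_i)$. Then $x_i/(1+x_i/d)=t_i/(1-ct_i)$, a convex function of $t_i\in[0,1)$. Jensen's inequality and (6) give $G\ge T/(1-cT/N)$, that is, $1/G\le1/T-c/N$. Multiplying by $A^2$ and using (8),
$$\frac{A^2}{G}\le R+\Big(\sum_iu_i^2-\frac{A^2}{N}\Big)+\frac{A^2}{dN}.$$
The bracket equals $\min_y\sum_i(u_i-y)^2$, which is at most $L_2$ by taking $y=1$. The last term is at most $R$, since $A^2/N\le\sum_iu_i^2\le hR\le dR$. ■

## 5. Worst-Case Evaluation

We now run the algorithm on a sequence that can be followed by hand, and then check that the outcome does not depend on which version of AROMA is used.

### 5.1. An alternating sequence

**Theorem 5** *Let $r=1$, $h\ge4$ and $k=\lfloor h/4\rfloor$. There are a sequence and a matrix $V$ for which Algorithm 1 has*
$$|\mathcal M|=2k,\qquad L=\tfrac32k,\qquad R<1,\qquad G\le5k .$$

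A bound $|\mathcal M|\le L+C\sqrt{RG}$ therefore requires $C>\sqrt{k/20}$, so **(4) fails whenever $h\ge320$.** Since $1+h<4k+5\le9k$, it also requires $C>\sqrt{1+h}/14$, so the factor in Theorem 2 has the right order. For $m=n=1000$ we get $k=125$. There are then $250$ mistakes, while the right side of (4) is below $187.5+2\sqrt{625}=237.5$.

**Proof:** Take $N=2k$, $\mathbf q_i=\mathbf e_1$ and $\mathbf p_i=z_i\mathbf e_1$, where
$$(z_1,z_2,z_3,z_4,\dots)=(2,-1,2,-1,\dots).$$
Only the $(1,1)$ entries of the matrices change. Let $\theta_i=(\Theta_i)_{11}$ and $\sigma_i=(\Lambda_i)_{11}(\Omega_i)_{11}$, so that $s_i=\sigma_{i-1}\theta_{i-1}z_i$. On a mistake $x_i=\sigma_{i-1}z_i^2\le z_i^2$, and (1)–(3) become
$$\theta_i=\frac{\theta_{i-1}+z_i}{1+x_i},\qquad \sigma_i=\frac{\sigma_{i-1}}{(1+x_i/m)(1+x_i/n)}.\tag{9}$$
Since $\sum_iz_i^2=5k$, we have $\sigma_i\ge e^{-5k/h}\ge e^{-5/4}>0.28$ throughout.

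Starting from $\theta_0=0$, the following two cases alternate.

- If $i$ is odd and $-1<\theta_{i-1}\le0$, then $s_i\le0$ and $0<\theta_i\le2/2.12<1$.
- If $i$ is even and $0<\theta_{i-1}<1$, then $s_i<0$ and $-1<-1/1.28\le\theta_i<0$.

Hence every round is a mistake. The matrix $V=\frac12\mathbf e_1\mathbf e_1^\top$ has loss $0$ on odd rounds and $3/2$ on even rounds, so $L=3k/2$. Moreover $R=1/(4\sigma_N)<1$, and the equality in (6) gives $G\le\sum_ix_i\le5k$. ■

Only the first round is a tie. Leaving it out of the count gives $249$ mistakes in the numerical example, which still violates (4).

### 5.2. Other versions of AROMA

Keep $m=n=1000$, $r=1$ and the same $250$ values $z_i$.

The version of f-AROMA in Fig. 2 of Crammer & Chechik (2012) updates whenever $s_i<1$. It uses (2) together with $W_i=W_{i-1}+\beta_i\Lambda_{i-1}\mathbf q_i\mathbf p_i^\top\Omega_{i-1}$. Write $(W_i)_{11}=\sigma_i\theta_i$. The only change in (9) is that the formula for $\theta_i$ gains the factor $\sigma_{i-1}/\sigma_i\le1.004^2<1.01$. Since $1.01\cdot2/2.12<1$ and $1.01/1.28<1$, the induction survives, and (4) fails for this version as well.

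The diagonal version keeps a matrix $\Sigma_i$ of variances, initially all ones. With $X_i=\mathbf q_i\mathbf p_i^\top$ and $x_i$ the sum of the entries of $X_i\odot\Sigma_{i-1}\odot X_i$, its update is
$$W_i=W_{i-1}+\beta_i\,\Sigma_{i-1}\odot X_i,\qquad \Sigma_i=\Sigma_{i-1}-\frac{\Sigma_{i-1}\odot X_i\odot X_i\odot\Sigma_{i-1}}{1+x_i}.$$
Let $D=mn$ and $E=\mathbf 1\mathbf 1^\top/\sqrt D$, and take $\mathbf q_i=\mathbf 1/\sqrt m$ and $\mathbf p_i=z_i\mathbf 1/\sqrt n$. Then $\Sigma_i=\sigma_i\mathbf 1\mathbf 1^\top$ and $W_i=\sigma_i\theta_iE$, where $x_i=\sigma_{i-1}z_i^2$ and
$$\sigma_i=\sigma_{i-1}\Big(1-\frac{x_i}{D(1+x_i)}\Big),\qquad \theta_i=\frac{\sigma_{i-1}}{\sigma_i}\cdot\frac{\theta_{i-1}+z_i}{1+x_i}.$$
Again $\sigma_i>0.28$ and $\sigma_{i-1}/\sigma_i<1.01$, so all $250$ rounds are mistakes. For $V=E/2$, the bound stated for this version (their Theorem 1) equals
$$187.5+\sqrt{\tfrac14(1+625/D)}\,\sqrt{D\log(1+625/D)}<201 .$$
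That statement is therefore false too.

## 6. Summary

We gave an elementary analysis of mistake-driven f-AROMA. The published constant $2$ must be replaced by a factor of order $\sqrt{\min\{m,n\}}$, and inequality (7) leads to the corrected bound in a few lines. The published inequality remains valid when $h\le3$, when the competitor satisfies $L_2\le2R$, and in full generality for the constant-step variant. We have not determined where between $h=3$ and $h=320$ it first fails. These results concern worst-case guarantees and do not bear on the empirical findings for AROMA.
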